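# Minimax random designs without loss of efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial of degree $K$ is fitted to a regression function $m$ that may depart from the model by a bounded amount in $L^2$. The target is the best polynomial approximation of $m$. Two different designs are optimal here: the square-root design of Wiens (2000) gives the smallest asymptotic risk at a fixed $m$, and the design of Azriel (2023) gives the smallest worst-case risk. This work asks whether one experiment can attain both minima. It cannot if the design is chosen in advance or if the estimator is unbiased, and in both cases the exact trade-off is found. However, a two-stage design with a slightly biased estimator attains both minima for linear and quadratic regression at every noise variance $\sigma^2$, and for every degree when $\sigma^2\ge K(K+2)$. The order $K^2$ is sharp: for $K\ge9$ and $\sigma^2\le cK^2$, no procedure attains both.

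**Key words:** Experimental design, Misspecified regression, Robustness, Sequential design.

## 1 Introduction

A robust procedure usually has a price. In the language of Anscombe (1960), a premium is paid in ordinary situations in return for protection in bad ones. This work studies the premium in the following design problem. Points $X_1,\dots,X_n\in[-1,1]$ are chosen, a function $m$ is observed there with noise, and the best polynomial approximation $\ell$ of $m$ is to be estimated. It is known only that $m-\ell$ lies in an $L^2$ ball.

When the points are sampled independently and weighted least squares is used, the asymptotic risk has one term due to the noise and another due to $m-\ell$. Wiens (2000) found the sampling density that minimizes the first term. Azriel (2023), refining a result of Nie et al. (2018), found the density that minimizes the largest value of the sum. Azriel also recalled Huber's concern that minimax procedures may be too pessimistic, and compared the two designs by simulation. Neither was better throughout.

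The question asked here is whether the experimenter has to choose. Can one procedure have Azriel's minimax risk in the worst case and, at every fixed $m$, only the noise term of Wiens's design?

Consider a straight line, with the noise variance and the radius of the ball both equal to one, and multiply all risks by $n$. The minimax risk is $4$, and the noise term of Wiens's design is $1.90$. It is shown below that if the design is chosen in advance then, whatever the estimator, worst-case risk $4$ forces risk $2$ at fixed functions, and risk $1.90$ at fixed functions forces worst-case risk $4.67$.

It is natural to inspect the early residuals and then decide between the two designs. The difficulty is that the ball contains functions of height of order $n^{1/2}$ on sets of measure of order $1/n$. These move $\ell$ by order $n^{-1/2}$, and yet they are missed altogether with probability bounded away from zero. No test detects them reliably, and the minimax value appears to leave no room for the resulting errors.

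The main finding is that there is room. Departures that are hard to detect are exactly those for which shrinking large residuals reduces the risk. When the two designs are not too far apart, this reduction pays for all the missed detections. In the example, $1.90$ and $4$ are attained together. For high degrees the two designs are too far apart, and a premium is unavoidable.

Compromises between minimax risk and risk at favoured parameter values go back to Hodges and Lehmann (1952) and Bickel (1984). For designs chosen in advance, Wiens (2025) minimizes variance under a bound on the maximum bias, and Dereziński et al. (2019) and Waite and Woods (2022) study minimax random designs. Wen et al. (2026) consider robust sequential designs for treatment effects. I have not found the present question in this literature. The origins of the techniques are described at the end of Section 3.

## 2 Problem formulation

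Let $\mu$ be the uniform probability measure on $[-1,1]$, let $\|\cdot\|$ be the norm of $L^2(\mu)$, and let $|\cdot|$ be the Euclidean norm. Fix $K\ge1$ and put $d=K+1$. With $P_k$ denoting the Legendre polynomials, define
$$v=\{(2k+1)^{1/2}P_k\}_{k=0}^K,\qquad h=|v|^2,\qquad H=\int h^{1/2}d\mu .$$
Then $1\le h\le h(\pm1)=d^2$ and $\int h\,d\mu=d$. The best approximation of a square-integrable Borel function $m$ is $\ell=v^T\beta$, where $\beta=\int vm\,d\mu$. The parameter space is $\mathcal M=\{m:\|m-\ell\|\le1\}$.

The observations are $Y_i=m(X_i)+\varepsilon_i$, where the errors are independent $N(0,\sigma^2)$ and $\sigma^2>0$ is known. Normality is used only in the lower bounds. Each $X_i$ may depend on the earlier observations and on an independent random seed. The design is *non-sequential* if it depends on the seed alone. A *procedure* specifies a design and an estimator $\hat\beta$ for every large $n$. It is *unbiased* if $E\hat\beta=\beta$ for all $m\in\mathcal M$.

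The integrated squared error of $v^T\hat\beta$ as an estimator of $\ell$ is $|\hat\beta-\beta|^2$. Put $r_n(m)=nE|\hat\beta-\beta|^2$, and define the pointwise and worst-case risks
$$\mathcal P=\sup_{m\in\mathcal M}\limsup_{n\to\infty}r_n(m),\qquad \mathcal W=\limsup_{n\to\infty}\sup_{m\in\mathcal M}r_n(m).$$
Only procedures with $\mathcal W<\infty$ are considered.

For a positive probability density $w$ with respect to $\mu$, let
$$V(w)=\sigma^2\int\frac hw\,d\mu,\qquad \kappa(w)=\sup\frac hw,\qquad R(w)=V(w)+\kappa(w).$$
In the notation of Azriel (2023), $w=2\pi$ and $R(w)=\mathcal R_\pi/2$. His Theorem 2, applied with variance $(1+t)\sigma^2$ for $t\ge0$, states that $R(w)+tV(w)$ is minimized by
$$w_t\propto\max\{(a_th)^{1/2},h\},\qquad\text{where}\quad(1+t)\sigma^2\int(h/a_t-1)_+\,d\mu=1. \tag{1}$$
The two cases of that theorem correspond to $a_t\le\min h$ and $a_t>\min h$.

The minimax density is $w^*=w_0$. Write $V^*,\kappa^*,R^*$ for its three criteria, and note that
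$$\kappa^*=\int\max\{(a_0h)^{1/2},h\}\,d\mu .$$
The number $a_t$ is continuous in $t$ and increases to $d^2$. Hence $w_t$ converges uniformly to the square-root density $w_\infty=h^{1/2}/H$, which is the unique minimizer of $V$. Its criteria are
$$V_\infty=\sigma^2H^2<V^*,\qquad \kappa_\infty=dH .$$

The two optimal values remain lower bounds when all designs and estimators are allowed.

**Proposition 1.** *Every procedure satisfies $\mathcal P\ge V_\infty$ and $\mathcal W\ge R^*$.*

A procedure is called *efficient* if $\mathcal P=V_\infty$, and *minimax* if $\mathcal W=R^*$. In two large classes, the trade-off between these goals is described exactly by the family (1).

**Theorem 1.** *If a procedure is non-sequential or unbiased, then*
$$\mathcal W+t\mathcal P\ge R(w_t)+tV(w_t)\qquad\text{for all }t\ge0 .$$
*For each $t\in[0,\infty]$, a procedure that is both non-sequential and unbiased attains $(\mathcal P,\mathcal W)=(V(w_t),R(w_t))$. In either class, a minimax procedure has $\mathcal P\ge V^*$, and an efficient one has $\mathcal W\ge V_\infty+\kappa_\infty$. In particular, none is both efficient and minimax.*

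## 3 Main result

By Theorem 1, a procedure that pays no premium must be both sequential and biased. Such a procedure is now constructed.

Let $0<f<1$, and let $w$ be a density such that
$$w\ge fw^*,\qquad V(w)\le V^* . \tag{2}$$
This is the design that the experimenter would like to use when nothing unusual is seen. Fix a small $\eta>0$ and put $s=V^*/\kappa^*$.

*Pilot.* Use $o(n)$ observations to form the series estimate $\hat m$ of Lemma 2 below. Let $N$ be the number of remaining observations, and round $f$ down so that $fN$ is an integer. For each later observation define the scaled residual
$$\xi_i=\frac{v(X_i)\{Y_i-\hat m(X_i)\}}{w^*(X_i)(N\kappa^*)^{1/2}},\qquad i=1,\dots,N,$$
and call it *large* if $|\xi_i|>\eta^2$.

*First stage.* Sample $fN$ points independently from $w^*$, and draw $U$ uniformly from $[\eta,2\eta]$. Raise an alarm if one of these residuals is large or if $\sum_{i\le fN}|\xi_i|^2>f(s+U)$.

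*Second stage.* After an alarm, sample the remaining points from $w^*$ and set $T=T_1$. Otherwise sample them from $(w-fw^*)/(1-f)$ and set $T=T_0$. Here
$$T_1=\sum_{i=1}^N\frac{\xi_i}{1+|\xi_i|^2},\qquad T_0=\sum_{i=1}^N\frac{w^*(X_i)}{w(X_i)}\,\xi_i\,1\{|\xi_i|\le\eta^2\}.$$
The estimator is $\hat\beta=\int v\hat m\,d\mu+(\kappa^*/N)^{1/2}T$.

**Theorem 2.** *Assume (2). For every sufficiently small $\eta>0$, this procedure has the following properties.*

*(i) $\mathcal P\le V(w)$ and $\mathcal W\le R^*+\kappa^*/(ef)$.*

*(ii) If $f>f_0=2/(4+e^2)^{1/2}=0.5926\ldots$, then $\mathcal W=R^*$.*

*(iii) For any $f$, $\limsup_n\sup_{m\in\mathcal M'}r_n(m)\le R^*$ whenever the functions $(m-\ell)^2$, $m\in\mathcal M'\subset\mathcal M$, are uniformly integrable.*

The constant $f_0$ can be understood as follows. Suppose that the whole departure consists of spikes, of which $\lambda$ are expected to be seen in a full sample from $w^*$. In units of $\kappa^*$, the shrinkage in $T_1$ saves at least $1/(1+\lambda)$. Missing the spikes in the first stage costs at most $(1-f^2)\lambda^2e^{-f\lambda}/(1+\lambda)$. The saving is the larger quantity for all $\lambda$ when $f>f_0$.

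The choice $w=0.6w^*+0.4w_\infty$ with $f=0.6$ is always allowed, because $V$ is convex. Thus, for every $K$ and $\sigma^2$, there is a minimax procedure whose pointwise risk is strictly smaller than that of every non-sequential minimax procedure.

To remove the premium entirely, take $w=w_\infty$. Since
$$\frac{w^*}{w_\infty}=\frac H{\kappa^*}\max(a_0,h)^{1/2}\le\frac{\kappa_\infty}{\kappa^*},$$
condition (2) holds with $f=\kappa^*/\kappa_\infty$. Let $\mathcal W_{\rm eff}$ be the infimum of $\mathcal W$ over all efficient procedures.

**Theorem 3.** *If $\kappa^*/\kappa_\infty>f_0$, there is a procedure that is both efficient and minimax. In all cases,*
$$\max\{R^*,\,V_\infty+\kappa_\infty/e\}\le\mathcal W_{\rm eff}\le R^*+\kappa_\infty/e .$$
*In particular, no procedure is both efficient and minimax if $R^*-V_\infty<\kappa_\infty/e$.*

Several ingredients are known.

- Correcting a pilot fit by weighted residuals is the difference estimator of survey sampling (Cassel et al., 1976).
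- Choosing an allocation from a first stage is standard; see Hahn et al. (2011), and Armstrong (2022) for lower bounds of the type in Proposition 1. Those results are pointwise or local. Part (iii) of Theorem 2 is close to them in spirit, whereas part (ii) covers departures that cannot be consistently detected.
- That shrinkage lowers the worst-case error of a sample mean is due to Hodges and Lehmann (1950) and, for Monte Carlo integration, to Mathé (1995). Damping observations at the scale $n^{1/2}$ resembles Catoni (2012).
- Lower bounds based on unseen spikes go back to Bahadur and Savage (1956); see also Devroye et al. (2016).

The new step is to set the gain from shrinkage against the loss from a wrong design decision, uniformly over the ball and with no loss in the constant.

## 4 The role of the degree and numerical illustrations

The conditions of Theorem 3 can be expressed in terms of $K$ and $\sigma^2$.

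**Corollary 1.**

*(i) An efficient minimax procedure exists for all $\sigma^2>0$ when $K=1$ or $K=2$, and for all $K$ when $\sigma^2\ge K(K+2)$.*

*(ii) There is an absolute constant $c>0$ such that none exists when $K\ge9$ and $\sigma^2\le\max(1/5,cK^2)$.*

*(iii) If $K\to\infty$ and $\sigma^2=o(K^2)$, then $(\mathcal W_{\rm eff}-V_\infty)/\kappa_\infty\to1/e$.*

Table 1 gives the risks for $\sigma^2=1$, computed from the formulas above. In these two cases $w^*=h/d$. Weighted least squares under $w^*$ then has asymptotic risk $4$ and $6$, respectively, at every $m$ with $\|m-\ell\|=1$.

| Procedure | $K=1$: $\mathcal P$ | $K=1$: $\mathcal W$ | $K=2$: $\mathcal P$ | $K=2$: $\mathcal W$ |
|---|---|---|---|---|
| Best non-sequential minimax | 2 | 4 | 3 | 6 |
| Best non-sequential efficient | 1.90 | 4.67 | 2.81 | 7.84 |
| Two-stage, $w=w_\infty$ | 1.90 | 4 | 2.81 | 6 |

*Table 1: Pointwise and worst-case risks when $\sigma^2=1$.*

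Corollary 1 determines the order of the variance needed for a zero premium, but not the exact boundary. In particular, the degrees $3\le K\le8$ with small $\sigma^2$ remain open. All results are asymptotic in $n$, and the choice of $\eta$ in finite samples is not studied.

## 5 General covariates

Proposition 1 and Theorems 1–3 do not depend on the covariates being polynomials. Let $\mu$ be uniform on a cube in $\mathbb R^p$, and let $v$ be a vector of continuous orthonormal functions for which $h$ is positive and not constant. Formula (1) still holds (Azriel, 2023), and now $\kappa_\infty=H\max h^{1/2}$.

In the lower bounds, intervals are replaced by congruent boxes. In Lemma 2, the interpolation points are drawn near $d$ points at which the vectors $v(x)$ are linearly independent. The series uses bounded functions that complete $v$ to an orthonormal basis. Its length grows slowly enough that the sum of their squares is uniformly $O(n^{1/4})$. The remaining arguments are unchanged.

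## 6 Proofs

### Two lemmas

Fix $\alpha\in(0,1/4)$. Divide $[-1,1]$ into $J$ equal intervals $I_j$ and put $v_j=\int_{I_j}v\,d\mu$. Take $J$ so large that
$$J^2|v_j|^2\ge(1-\alpha)h\quad\text{on }I_j,\qquad j=1,\dots,J. \tag{3}$$
Let $\theta_1,\dots,\theta_J$ be independent with density $\alpha^{-1}\cos^2\{\pi x/(2\alpha)\}$ on $[-\alpha,\alpha]$, whose Fisher information is $\mathcal I=\pi^2/\alpha^2$. Put
$$m_\theta=\sum_j\theta_j1_{I_j},\qquad\beta_\theta=\sum_j\theta_jv_j .$$
Divide each $I_j$ into $L$ equal subintervals, and let $\zeta$ be a function that takes independent $N(0,1)$ values on the subintervals.

**Lemma 1.** *Suppose that $m=m_\theta+g_0+\zeta\sum_j\tau_j1_{I_j}$, where the function $g_0$ and the numbers $\tau_j$ are known. Let $s_j^2=\sigma^2+\tau_j^2$, and let $n_j$ be the expected number of design points in $I_j$. For every design and every estimator $\tilde\beta$,*
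$$E|\tilde\beta-\beta_\theta|^2\ge\sum_j\frac{s_j^2|v_j|^2}{n_j+\mathcal Is_j^2}\ge\frac{(\sum_js_j|v_j|)^2}{n+\mathcal I\sum_js_j^2}.$$

*Proof.* Integrate out $\zeta$. Suppose that $X_i$ falls in a subinterval of $I_j$ that has been visited $k$ times. Given $\theta$ and the past, $Y_i$ is normal with variance $\sigma^2\{\sigma^2+(k+1)\tau_j^2\}/(\sigma^2+k\tau_j^2)$. Its mean depends on $\theta$ only through $\theta_j$, with slope $\sigma^2/(\sigma^2+k\tau_j^2)$. It therefore carries information
$$\frac{\sigma^2}{(\sigma^2+k\tau_j^2)\{\sigma^2+(k+1)\tau_j^2\}}\le\frac1{s_j^2}$$
about $\theta_j$, and none about the other coordinates.

The score increments are martingale differences. Hence the averaged information matrix $\bar I$ is diagonal, with $\bar I_{jj}\le n_j/s_j^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a linear function $\Gamma\theta$ from below by ${\rm tr}\{\Gamma(\bar I+\mathcal I\,{\rm Id})^{-1}\Gamma^T\}$. This is the first inequality. The second is the Cauchy–Schwarz inequality. ∎

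Lemma 1 will be applied to the projection $\tilde\beta$ of $\hat\beta$ on the unit ball. Fix $n$ and let $L\to\infty$. Suppose that a random $m$ satisfies ${\rm pr}(\|m\|\le1)\to1$, and that $\beta-\beta'\to0$ in probability for a uniformly bounded random vector $\beta'$. When $\|m\|\le1$, we have $m\in\mathcal M$ and $|\tilde\beta-\beta|\le|\hat\beta-\beta|$. By bounded convergence,
$$\sup_{\mathcal M}r_n\ge n\limsup_{L\to\infty}E|\tilde\beta-\beta'|^2. \tag{4}$$

**Lemma 2.** *Let $\Pi$ be the orthogonal projection on the polynomials of degree less than $d_n=d+\lfloor n^{1/8}\rfloor$. There is a non-sequential design of size $O(n^{1/2})$ and an estimate $\hat m$ in the range of $\Pi$ such that $\sup_{\mathcal M}E\|\hat m-\Pi m\|^4\to0$.*

*Proof.* Draw one uniform point from each of $d$ fixed disjoint closed intervals, and let $\ell_0$ be the polynomial of degree at most $K$ that interpolates the responses. The Lagrange polynomials are uniformly bounded, so $\sup_{\mathcal M}E\|m-\ell_0\|^2<\infty$.

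Next draw $k=\lfloor n^{1/2}\rfloor$ points from $\mu$. Estimate the first $d_n$ orthonormal Legendre coefficients of $m-\ell_0$ by sample means, and add the resulting series to $\ell_0$. The mean squared distance of this estimate from $\Pi m$ is at most
$$d_n^2(\sigma^2+E\|m-\ell_0\|^2)/k=O(n^{-1/4}).$$

Now use the median device of Nemirovsky and Yudin (1983). Form three independent estimates, at distances $e_1,e_2,e_3$ from $\Pi m$, and let $\hat m$ be a member of the closest pair. Its error is at most three times the median of the $e_i$. The fourth power of that median is at most $e_1^2e_2^2+e_1^2e_3^2+e_2^2e_3^2$, whose expectation is $O(n^{-1/2})$. ∎

For $g=m-\hat m$ and $\rho=\Pi m-\hat m$, we have
$$\|g\|^2=\|m-\Pi m\|^2+\|\rho\|^2\le1+\|\rho\|^2,\qquad\Big|\int vg\,d\mu\Big|\le\|\rho\|. \tag{5}$$
Also, $\|m-\Pi m\|\to0$ for each fixed $m$.

### Proof of Proposition 1

Take $g_0=0$ and $\tau_j^2=(1-2\alpha)^2\sigma^2\min_{I_j}(h/a_0-1)_+$. By (1) and the law of large numbers, $\|m\|\le1-\alpha+o_p(1)$ as $L\to\infty$. Also $\beta-\beta_\theta\to0$ in probability. Lemma 1 and (4) give $\mathcal W\ge(\sum_js_j|v_j|)^2$. Letting $J\to\infty$ and $\alpha\to0$ yields
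$$\mathcal W\ge\sigma^2\Big\{\int\max(1,h/a_0)^{1/2}h^{1/2}d\mu\Big\}^2=\frac{\sigma^2\kappa^{*2}}{a_0}.$$
The right side equals $R^*$, because (1) implies
$$V^*+\kappa^*=\sigma^2\kappa^*\int\big\{\min(1,h/a_0)^{1/2}+(h/a_0-1)_+\big\}d\mu=\frac{\sigma^2\kappa^{*2}}{a_0}.$$

From now on, $n_j$ denotes the expected count when $m=m_\theta$. Pass to a subsequence along which $n_j/n\to p_j$ for all $j$, and let $\bar w$ be the density equal to $Jp_j$ on $I_j$. Since $\mathcal W<\infty$, the reverse Fatou lemma applies to $r_n(m_\theta)$. Together with Lemma 1 and (3), it gives
$$\mathcal P\ge\sigma^2\sum_j|v_j|^2/p_j\ge(1-\alpha)V(\bar w). \tag{6}$$
In particular all the $p_j$ are positive. Since $V(\bar w)\ge V_\infty$ and $\alpha$ is arbitrary, $\mathcal P\ge V_\infty$. ∎

In the proofs of Theorems 1 and 3, $j$ is an index that maximizes $|v_j|^2/p_j$. By (3),
$$J|v_j|^2/p_j\ge(1-\alpha)\kappa(\bar w). \tag{7}$$

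### Proof of Theorem 1

It is first shown that, in both classes,
$$\mathcal W\ge\sigma^2\sum_i|v_i|^2/p_i+(1-2\alpha)^2J|v_j|^2/p_j. \tag{8}$$

For a non-sequential design the expected counts do not depend on $m$. Then (8) follows from Lemma 1 and (4), with $\tau_j^2=(1-2\alpha)^2J$ and $\tau_i=0$ for $i\ne j$.

For an unbiased procedure the argument is of the type of Chapman and Robbins (1951). Let $S$ be a uniformly chosen one of the $L$ subintervals of $I_j$, and put
$$m_\pm=m_\theta\pm(1-2\alpha)(JL)^{1/2}1_S\in\mathcal M .$$
The coefficients of $m_\pm$ are $\beta_\theta\pm\Delta$, where $|\Delta|^2=O(1/L)$ and $E\Delta=(1-2\alpha)(J/L)^{1/2}v_j$.

Run the procedure under $m_\theta$, $m_+$ and $m_-$ with the same seed and errors, obtaining $\hat\beta_0,\hat\beta_+,\hat\beta_-$. Let $F$ be the event that the first run visits $S$. Then ${\rm pr}(F)\le n_j/L$, and the three runs coincide outside $F$. Unbiasedness gives $2E\Delta=E\{(\hat\beta_+-\hat\beta_-)1_F\}$. By the Cauchy–Schwarz inequality,
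$$\frac12\sum_\pm E\{|\hat\beta_\pm-\beta_\theta|^21_F\}\ge\frac{|E\Delta|^2}{{\rm pr}(F)}\ge\frac{(1-2\alpha)^2J|v_j|^2}{n_j}.$$
Consequently,
$$\frac1n\sup_{\mathcal M}r_n+E|\Delta|^2\ge\frac12\sum_\pm E|\hat\beta_\pm-\beta_\theta|^2\ge E\{|\hat\beta_0-\beta_\theta|^21_{F^c}\}+\frac{(1-2\alpha)^2J|v_j|^2}{n_j}.$$
Let $L\to\infty$, apply Lemma 1 to $\hat\beta_0$, and let $n\to\infty$ along the subsequence. This proves (8).

By (6)–(8) and the optimality of $w_t$,
$$\mathcal W+t\mathcal P\ge(1-2\alpha)^3\{R(\bar w)+tV(\bar w)\}\ge(1-2\alpha)^3\{R(w_t)+tV(w_t)\}.$$
Letting $\alpha\to0$ gives the stated inequality. If $\mathcal W=R^*$, it implies $\mathcal P\ge V(w_t)$ for all $t>0$, and hence $\mathcal P\ge V^*$. If $\mathcal P=V_\infty$, it implies $\mathcal W\ge R(w_t)$ for all $t$, and hence $\mathcal W\ge V_\infty+\kappa_\infty$.

For attainment, run the pilot of Lemma 2, sample the remaining $N$ points from $w_t$, and use
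$$\hat\beta=\int v\hat m\,d\mu+\frac1N\sum_{i=1}^N\frac{v(X_i)\{Y_i-\hat m(X_i)\}}{w_t(X_i)}.$$
This estimator is unbiased, and $NE|\hat\beta-\beta|^2\le V(w_t)+\kappa(w_t)E\|g\|^2$. By (5), $\mathcal P\le V(w_t)$ and $\mathcal W\le R(w_t)$. The lower bounds force equality. ∎

### Proof of Theorem 2

Condition on the pilot, so that $g=m-\hat m$ is fixed. Put $\vartheta=(N/\kappa^*)^{1/2}\int vg\,d\mu$ and $s_w=V(w)/\kappa^*\le s$. Then
$$N|\hat\beta-\beta|^2=\kappa^*|T-\vartheta|^2,\qquad R^*=\kappa^*(s+1).$$
Let $\nu$ be $N$ times the law of $(X,\varepsilon)$ when $X$ has density $w^*$. Let $\mathcal L=\{|\xi|>\eta^2\}$ and $\lambda=\nu(\mathcal L)$.

**Lemma 3.** *Let $\eta$ be sufficiently small, depending only on $f$ and $s$. For every sequence $g=g_N$ with $\limsup\|g\|\le1$ and $\int vg\,d\mu\to0$, the quantity $\limsup E|T-\vartheta|^2$ is at most*

*(a) $s+1+1/(ef)$ in all cases;*

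*(b) $s+1$, if $f>f_0$ or if $\lambda\to0$;*

*(c) $s_w$, if $\|g\|\to0$.*

*Moreover, $E|T-\vartheta|^2\le C_\eta(1+\|g\|^4)$ for every $g$.*

The theorem is first deduced from the lemma. By Lemma 2, choose $\delta_n\to0$ such that $\sup_{\mathcal M}{\rm pr}(\|\rho\|>\delta_n)\to0$. By the last assertion of Lemma 3, the event $\|\rho\|>\delta_n$ contributes $o(1)$ to the risk, uniformly in $m$.

On the complementary event, (5) shows that every sequence of possible functions $g$ satisfies the assumptions of Lemma 3. Applying (a) and (b) to a nearly worst sequence gives the bounds on $\mathcal W$, with equality in (ii) by Proposition 1. For fixed $m$ we have $\|g\|\to0$ on this event, so (c) gives $\mathcal P\le V(w)$.

For (iii), write $g=(m-\ell)-\Pi(m-\ell)+\rho$. On the same event the last two terms have supremum norm $O(d_n)=o(N^{1/2})$. A large residual therefore requires $|m-\ell|(X)$ or $|\varepsilon|$ to exceed a fixed multiple of $N^{1/2}$. Uniform integrability gives $\lambda\to0$, and (b) applies. ∎

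*Proof of Lemma 3.* Constants $C$ depend only on $f$ and $s$, whereas $o(1)$ terms may depend on $\eta$. Rounding changes $f$ by $O(1/N)$ and does not affect the argument. Generate both possible second stages, so that $T_0$ and $T_1$ are always defined.

*Step 1: moments.* We have
$$\int\xi\,d\nu=\vartheta,\qquad\int|\xi|^2d\nu\le s+\|g\|^2 .$$
Put $\omega=1/(1+|\xi|^2)$ and $\psi=\omega\xi$. The average density of the points used in $T_0$ is $w$. Therefore $ET_0=\int_{\mathcal L^c}\xi\,d\nu$, and the second moments of its summands add up to $\int_{\mathcal L^c}(w^*/w)|\xi|^2d\nu$. Also $ET_1=\int\psi\,d\nu$.

Both statistics thus have total variance at most $(s+\|g\|^2)/f$ and bias at most $(s+\|g\|^2)/\eta^2$. This proves the last assertion of the lemma.

Now take a sequence $g$ as in the statement, and define
$$q=\int_{\mathcal L^c}|\xi|^2d\nu,\qquad b=\int_{\mathcal L}|\xi|^2d\nu,\qquad G=\int_{\mathcal L^c}|\xi|^4d\nu,$$
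$$A=\int_{\mathcal L}\psi\,d\nu,\qquad B=\int(\xi-\psi)\,d\nu,\qquad\Psi=\int_{\mathcal L}|\psi|^2d\nu .$$
Then $q+b\le s+1+o(1)$ and
$$G\le C\eta^4,\qquad\lambda\le C\eta^{-4},\qquad|A|^2\le C\lambda,\qquad|B|\le C .$$

*Step 2: separating the noise.* Let $Z=\{|g(X)|\le N^{1/4},\,|\varepsilon|\le N^{1/4}\}$. On $Z$ we have $|\xi|=O(N^{-1/4})$, so eventually $Z\subset\mathcal L^c$. If $|x|\le N^{1/4}$, then, since $E\varepsilon=0$,
$$E\big[(x+\varepsilon)^21\{|\varepsilon|\le N^{1/4}\}\big]\ge\sigma^2-3E\big[\varepsilon^21\{|\varepsilon|>N^{1/4}\}\big]=\sigma^2-o(1).$$
Also $\mu(|g|>N^{1/4})\to0$. Hence, for every bounded $\phi\ge0$,
$$\int_Z\phi(X)|\xi|^2d\nu\ge\frac{\sigma^2}{\kappa^*}\int\frac{\phi h}{w^*}\,d\mu-o(1).$$
The choice $\phi=1$ gives
$$\int_Z|\xi|^2d\nu\ge s-o(1),\qquad\int_{Z^c}|\xi|^2d\nu\le\|g\|^2+o(1). \tag{9}$$
The choice $\phi=1/f-w^*/w$ gives
$$\int_{\mathcal L^c}\frac{w^*}w|\xi|^2d\nu\le s_w+\frac{q-s}f+o(1). \tag{10}$$

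If $\|g\|\to0$, then (9) implies $b,\lambda,G\to0$ and $q\to s$. The probability of an alarm therefore tends to zero. By (10), $E|T_0-\vartheta|^2\le s_w+\lambda b+o(1)$. The statistic $T_1$ is a sum of independent bounded vectors, with bounded total variance and bias, so $E|T_1-\vartheta|^4\le C$. These facts prove (c).

*Step 3: conditioning on a quiet first stage.* Let $D$ be the event that no first-stage residual is large. Write $E_D$ for expectation given $D$, and put
$$p={\rm pr}(D)=(1-\lambda/N)^{fN}\le e^{-f\lambda}.$$
Let $\chi$ be the probability, with respect to $U$ alone, that $\sum_{i\le fN}|\xi_i|^2\le f(s+U)$. Then
$$E|T-\vartheta|^2=E|T_1-\vartheta|^2+p\,E_D\big[\chi\{|T_0-\vartheta|^2-|T_1-\vartheta|^2\}\big]. \tag{11}$$

Given $D$ the observations remain independent. The law of a first-stage observation is restricted to $\mathcal L^c$ and multiplied by $1+O(1/N)$. The means of the first-stage sums are $O(N^{1/2})$, so this factor changes them by $o(1)$. Thus
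$$\vartheta-E_DT_0=A+B-\int_{\mathcal L^c}(\xi-\psi)\,d\nu+o(1),\qquad\vartheta-E_DT_1=fA+B+o(1).$$
The integral in this display has norm at most $\eta^2q$.

Since $\vartheta=o(N^{1/2})$ and $A,B$ are bounded, the squared conditional means of the summands of $T_1$ add up to $o(1)$. The conditional total variance of $T_1$ is therefore $\int_{\mathcal L^c}|\psi|^2d\nu+(1-f)\Psi+o(1)$. Using (9) and (10), we obtain
$$E_D|T_0-\vartheta|^2\le s+(q-s)/f+|A+B|^2+C\eta^2(1+\lambda)+o(1), \tag{12}$$
$$E_D|T_1-\vartheta|^2\ge s+(1-f)\Psi+|fA+B|^2-o(1). \tag{13}$$
All summands are bounded by $1/f$, and the total variances are at most $C$. Hence
$$E_D|T_k-\vartheta|^4\le C(1+\lambda)^2,\qquad k=0,1. \tag{14}$$

*Step 4: the gain from shrinkage.* Uniformly in $u\in[0,1]$,
$$E|T_1-\vartheta|^2+u\{|A+B|^2-|fA+B|^2-(1-f)\Psi\}\le\int(1-\omega)\,d\nu+u(1-f^2)\int_{\mathcal L}\omega\,d\nu+o(1). \tag{15}$$
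To prove this, note that the left side is at most $\int|\psi|^2d\nu-u(1-f)\Psi+Q(A,B)$, where
$$Q(A,B)=|B|^2+2u(1-f)A^TB+u(1-f^2)|A|^2 .$$
This form is positive semidefinite, because $u^2(1-f)^2\le u(1-f^2)$.

The pair $(A,B)$ is the $\nu$-integral of $(1_{\mathcal L}\,\omega\xi,\,(1-\omega)\xi)$, and $Z$ contributes $o(1)$ to it. Apply the triangle inequality for the seminorm $Q^{1/2}$, and then the Cauchy–Schwarz inequality:
$$Q(A,B)\le\int_{Z^c}|\xi|^2d\nu\cdot\int\Big[(1-\omega)^2+1_{\mathcal L}\,u(1-f)\{2\omega(1-\omega)+(1+f)\omega^2\}\Big]d\nu+o(1).$$
The first factor is at most $1+o(1)$ by (9), and the second is bounded. Since $|\psi|^2=\omega(1-\omega)$, the left side of (15) is at most
$$\int(1-\omega)\,d\nu+u(1-f)\int_{\mathcal L}(\omega+f\omega^2)\,d\nu+o(1).$$
As $\omega\le1$, (15) follows.

*Step 5: the case $q\ge s+3\eta$.* For independent nonnegative variables $W_i$ and $x>0$,
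$${\rm pr}\Big(\sum W_i\le\sum EW_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum EW_i^2}\Big)$$
(Maurer, 2003). Given $D$, the first-stage variables $|\xi_i|^2$ have total mean at least $fq$, and their second moments add up to at most $2fG$. Thus $E_D\chi\le\exp\{-f\eta^2/(4G)\}$.

By (14) and the Cauchy–Schwarz inequality, the last term of (11) is at most
$$C(1+\lambda)e^{-f\lambda}\exp\{-f\eta^2/(8G)\}\le C(G/\eta^2)^3\le C\eta^2G .$$
On the other hand, (15) with $u=0$ gives
$$E|T_1-\vartheta|^2\le\int\frac{|\xi|^2}{1+|\xi|^2}\,d\nu+o(1)\le q+b-G/2+o(1).$$
For small $\eta$, it follows that $E|T-\vartheta|^2\le s+1+o(1)$.

*Step 6: the case $q<s+3\eta$.* The variable $\chi$ is a Lipschitz function of $\sum_{i\le fN}|\xi_i|^2$, with constant $1/(f\eta)$. Given $D$, this sum has variance at most $C\eta^4$, so $\chi$ has standard deviation at most $C\eta$. By (14), replacing $\chi$ with $E_D\chi$ changes (11) by at most $C\eta(1+\lambda)e^{-f\lambda}$.

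Now use (12), (13) and (15), with $u=pE_D\chi\le e^{-f\lambda}$. Writing $k=(1-f^2)e^{-f\lambda}$ and $y=\int_{\mathcal L}(1-\omega)\,d\nu$, we get
$$E|T-\vartheta|^2\le q+y+k(\lambda-y)+C\eta(1+\lambda)e^{-f\lambda}+o(1).$$
The concavity of $x/(1+x)$ gives $y\le\lambda b/(\lambda+b)$. Since $k\le1$,
$$E|T-\vartheta|^2\le q+\Phi(b,\lambda)+C\eta(1+\lambda)e^{-f\lambda}+o(1), \tag{16}$$
where $\Phi(b,0)=0$ and, for $\lambda>0$,
$$\Phi(b,\lambda)=\frac{\lambda(b+k\lambda)}{\lambda+b}=b-\frac{b^2-k\lambda^2}{\lambda+b}.$$
The function $\Phi$ is nondecreasing in $b$, and $\Phi\le\min(\lambda,\,b+k\lambda)$.

Since $k\lambda\le(1-f^2)/(ef)$, the right side of (16) is at most $s+1+(1-f^2)/(ef)+C\eta+o(1)$. For small $\eta$ this proves (a). If $\lambda\to0$, the right side is at most $s+C\eta+o(1)$, which proves that case of (b).

Finally, suppose that $f>f_0$. Then
$$k\lambda^2\le\gamma^2=\frac{4(1-f^2)}{e^2f^2}<1 .$$
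Fix $b_0\in(\gamma,1)$.

If $b<b_0$, then $\Phi(b,\lambda)\le\Phi(b_0,\lambda)\le b_0$. The right side of (16) is at most $s+b_0+C\eta+o(1)$, which is below $s+1$ for small $\eta$.

If $b\ge b_0$, then $b\le2$ by (9), and
$$q+\Phi(b,\lambda)\le s+1-\frac{b_0^2-\gamma^2}{\lambda+2}+o(1).$$
The function $(1+\lambda)(2+\lambda)e^{-f\lambda}$ is bounded. For small $\eta$, the negative term therefore absorbs the error term in (16) for all $\lambda$ at once. This completes the proof of (b). ∎

### Proof of Theorem 3

The existence statement and the upper bound follow from Theorem 2, with $w=w_\infty$ and $f=\kappa^*/\kappa_\infty$. In view of Proposition 1, it remains to show that an efficient procedure has $\mathcal W\ge V_\infty+\kappa_\infty/e$.

Keep $n_j$, $p_j$ and $\bar w$ from (6) and (7), and put $\delta=1/(n_j+1)$. Form a random set $S$ by including each of the $L$ subintervals of $I_j$ independently with probability $\delta$. With an independent fair sign $\iota$, let
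$$m=m_\theta+\iota(1-2\alpha)(J/\delta)^{1/2}1_S .$$
As $L\to\infty$, we have $\|m\|\le1-\alpha+o_p(1)$ and $\beta=\beta_\theta+\iota\Delta+o_p(1)$, where $\Delta=(1-2\alpha)(J\delta)^{1/2}v_j$.

Let $F$ be the event that the design visits $S$. Until the first visit, the experiment coincides with the one run under $m_\theta$ with the same seed and errors. Let $N_j$ be the number of points that the latter puts in $I_j$. By Jensen's inequality,
$${\rm pr}(F^c)\ge E(1-\delta)^{N_j}\ge(1-\delta)^{n_j}\ge1/e .$$
Neither $F$ nor the data on $F^c$ depend on $\iota$. Therefore
$$E|\tilde\beta-\beta_\theta-\iota\Delta|^2=E|\tilde\beta-1_F\iota\Delta-\beta_\theta|^2+{\rm pr}(F^c)|\Delta|^2 .$$
Given $(S,\iota)$, the vector $\tilde\beta-1_F\iota\Delta$ is an estimator to which Lemma 1 applies, with all $\tau_i=0$. By (4), (3) and (7),
$$\mathcal W\ge\sigma^2\Big(\sum_i|v_i|\Big)^2+\frac{(1-2\alpha)^2J|v_j|^2}{ep_j}\ge(1-2\alpha)^3\Big\{V_\infty+\frac{\kappa(\bar w)}e\Big\}.$$

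For an efficient procedure, (6) gives $V(\bar w)\le V_\infty/(1-\alpha)$. The optimality of $w_t$ then implies
$$\kappa(\bar w)\ge\kappa(w_t)+(1+t)\{V(w_t)-V(\bar w)\}\ge\kappa(w_t)-\frac{(1+t)\alpha V_\infty}{1-\alpha}.$$
Let $\alpha\to0$ and then $t\to\infty$. ∎

### Proof of Corollary 1

(i) The formula for $\kappa^*$ gives $\kappa^*\ge\max(d,a_0^{1/2}H)$. Hence
$$\kappa^*/\kappa_\infty\ge\max(1/H,\ a_0^{1/2}/d).$$
It is enough to show that either $H<1/f_0=1.6873\ldots$ or $a_0^{1/2}\ge0.6d$.

For $K=1$, $H\le2^{1/2}$. For $K=2$, $H=\frac32\int_0^1(1-2x^2+5x^4)^{1/2}dx$. The Cauchy–Schwarz inequality on each of $[0,0.7]$, $[0.7,0.85]$ and $[0.85,1]$ gives
$$H\le\tfrac32(0.6691+0.1917+0.2596)<1.681 .$$

For general $K$, the bound $|P_k'|\le k(k+1)/2$ implies, for $0\le x\le1$,
$$h(x)^{1/2}\ge\frac{v(x)^Tv(1)}d=\frac1d\sum_{k<d}(2k+1)P_k(x)\ge d\Big\{1-\frac{(d^2-1)(1-x)}4\Big\}.$$
Since $h$ is even,
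$$\int\Big(\frac h{0.36d^2}-1\Big)_+d\mu\ge\frac4{d^2-1}\int_0^{0.4}\Big\{\frac{(1-y)^2}{0.36}-1\Big\}dy>\frac1{d^2-1}.$$
By (1), $\sigma^2\ge d^2-1=K(K+2)$ implies $a_0\ge0.36d^2$.

(ii) and (iii). The Christoffel–Darboux formula and the Legendre recurrences give
$$h=d^2P_d^2+(1-x^2)(P_d')^2 .$$
The Chebyshev polynomial $u(x)=\cos(d\arccos x)$ satisfies $u^2+(1-x^2)(u')^2/d^2=1$. Hence $h^{1/2}\ge dP_du+(1-x^2)P_d'u'/d$. Integrating by parts and using Legendre's equation,
$$H\ge(2d+1)\int P_du\,d\mu=2^{2d-1}\Big/\binom{2d}d .$$
The last expression is the ratio of the leading coefficients of $u$ and $P_d$. It increases with $d$, is at least $(\pi d)^{1/2}/2$, and exceeds $2.837$ when $d=10$.

Now $R^*\le R(h/d)=d(1+\sigma^2)$. For $K\ge9$ and $\sigma^2\le1/5$, it follows that
$$\frac{R^*-V_\infty}d\le1+\frac{1-\pi/4}5<1.043<\frac He=\frac{\kappa_\infty}{ed}.$$
By Theorem 3, no procedure is then both efficient and minimax.

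For larger variances, fix $\alpha\in(0,1)$ and take $w\propto\max(\alpha dh^{1/2},h)$. Its normalizing constant is at most $\alpha dH+M$, where $M=\int h\,1\{h>\alpha^2d^2\}\,d\mu$.

Bernstein's inequality states that $P_k(\cos\phi)^2\sin\phi\le2/(\pi k)$ for $k\ge1$ (Szegő, 1975, Theorem 7.3.3). It gives $h(\cos\phi)\sin\phi\le2d$. For $0\le\phi\le\pi/2$, the inequality $h(\cos\phi)>\alpha^2d^2$ thus forces $\phi<\pi/(\alpha^2d)$, and so $M\le2\pi/\alpha^2$.

We have $\kappa(w)\le\alpha dH+M$ and $V(w)\le V_\infty+\sigma^2MH/(\alpha d)$. Since $R^*\le R(w)$ and $H\ge1$,
$$\frac{R^*-V_\infty}{\kappa_\infty}\le\alpha+\frac{2\pi}{\alpha^2d}+\frac{2\pi\sigma^2}{\alpha^3d^2}. \tag{17}$$
With $\alpha=1/4$, the right side is below $1/e$ when $K$ is large and $\sigma^2\le cK^2$, for a small absolute constant $c$. Decreasing $c$ so that $cK^2\le1/5$ for the finitely many remaining degrees proves (ii).

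If $K\to\infty$ and $\sigma^2=o(K^2)$, then (17) shows that $(R^*-V_\infty)/\kappa_\infty\to0$, because $\alpha$ is arbitrary. The two bounds of Theorem 3 now give (iii). ∎
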